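# Deriving Free Decompression with Alternating Words

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectrum of a matrix that is too large to form can sometimes be inferred from one of its principal submatrices. The free decompression method of Ameli, van der Heide, Hodgkinson and Mahoney does this by reversing the Nica–Speicher theorem, which says that passing to a free corner rescales the argument of the $R$-transform. Known proofs of that theorem go through non-crossing partitions, the $S$-transform, or auxiliary identities for the compression map. We give a proof of a few lines from the definition of freeness. Up to a scalar, the resolvent of the corner is the sum of all alternating words in two centered elements, and only the empty word contributes to the trace. The resulting identity is already the solution formula used in free decompression. The argument needs no norm, positivity or traciality, and it extends to tuples and to unbounded operators.

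## 1 Introduction

Log-determinants, traces of inverses and many other quantities in statistics depend on the whole spectrum of a matrix. When only a small principal block is available, that spectrum has to be extrapolated. Ameli et al. (2025) proposed **free decompression** for this purpose. Their derivation has three steps. Their Theorem 1, quoted from Nica and Speicher (1996), relates the $R$-transforms of a free matrix and its corner. Their Proposition 1 converts this into a partial differential equation (PDE) for the Stieltjes transform, and their Proposition 2 solves the PDE. We take these three statements together as the main result. Almost all of its difficulty lies in the first.

Several proofs of the first step are available. The combinatorial proof uses free cumulants and the Kreweras complement (Nica and Speicher, 1996; 2006, Theorem 14.10); see Kudler-Flam and Witten (2026, Appendix C.2) for a recent cumulant derivation. Ameli et al. (2026, Appendix F.1) deduce it from the multiplicativity of the $S$-transform. The closest proof to ours, and the simplest we know of, is the self-contained argument of Shlyakhtenko and Tao (2022, Appendix A).

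Our tool comes from the study of free *sums*. Resolvents of such sums were computed for free products of groups by Woess (1986), among others, and for operators by Maassen (1992) and Haagerup (1997). Lehner (2001, Section 3) writes them as sums of alternating products of centered resolvents. Our observation is that one of the two resolvents may be replaced by the projection itself. It is no longer invertible, but no inverse is needed.

In this note, we:

1. prove the Nica–Speicher theorem from the definition of freeness, by writing down the resolvent of the corner (Theorem 1);
2. obtain the PDE by one differentiation, together with its solution (Propositions 1 and 2); and
3. show that the same computation covers unbounded operators and tuples (Appendix D).

These statements are known, and the contribution is the proof of Theorem 1. For completeness we also prove a precise form of the error bound of Ameli et al. (Proposition 3).

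Section 2 fixes the setting, Section 3 states the results, and Section 4 concludes. The whole proof of Theorem 1 is in Appendix A. The propositions are proved in Appendices B and C, and the extensions in Appendix D.

## 2 Free Matrices and Their Corners

**Freeness.** Let $\mathcal A$ be a unital complex algebra with a linear functional $\tau$ such that $\tau(1)=1$. An element $x$ is *centered* if $\tau(x)=0$. Elements $a$ and $p$ are *free* if $\tau(x_1\cdots x_k)=0$ whenever $k\ge1$ and the $x_i$ are centered and are alternately polynomials in $a$ and polynomials in $p$.

**Corners.** Suppose that $p^2=p$ and $\alpha:=\tau(p)\ne0$. The *compression* of $a$ is the element $pap$ of the algebra $p\mathcal Ap$, which has unit $p$ and functional $\tau/\alpha$.

**Matrices.** Let $\mathbf A_n$ be $n\times n$ random matrices, and let $\mathbf P_n$ project onto the first $n_s$ coordinates, where $n_s/n\to\alpha>0$. These are *asymptotically free* if the limit
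$$\tau(f(a,p)):=\lim_{n\to\infty} n^{-1}\,\mathbb E\operatorname{tr}f(\mathbf A_n,\mathbf P_n)$$
exists for every noncommutative polynomial $f$ and makes $a$ and $p$ free. This is the precise meaning of a "free random matrix" in Ameli et al. (2025). The limiting moments of the top-left $n_s\times n_s$ block of $\mathbf A_n$ are then the moments of the compression.

## 3 Free Decompression

### 3.1 Tools from Free Probability

The Stieltjes transforms of $a$ and of its compression are
$$m(z):=\tau\big((a-z)^{-1}\big),\qquad m_p(z):=\alpha^{-1}\tau\big((pap-z)^{-1}p\big).$$
Here $(x-z)^{-1}=-\sum_{k\ge0}x^kz^{-k-1}$ is a formal Laurent series in $1/z$, and $\tau$ acts on coefficients. For bounded operators these series converge when $|z|$ is large, so identities between them are also identities between functions.

Since $-m(z)=z^{-1}+O(z^{-2})$, there is a unique power series $R$, the *$R$-transform* of $a$, such that
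$$R(-m(z))=z+\frac1{m(z)}.\tag{1}$$
We define $R_p$ from $m_p$ in the same way.

**Theorem 1 (Nica–Speicher).** *Let $a$ be free from an idempotent $p$ with $\tau(p)=\alpha\neq0$. Then*
$$m(z)=\alpha\,m_p(w),\qquad\text{where}\quad w:=z+\frac{1-\alpha}{m(z)},\tag{2}$$
*and consequently $R_p(s)=R(\alpha s)$.*

Equation (2) is the subordination form of the theorem; compare Belinschi and Bercovici (2004) and Curran (2008). In Appendix A we obtain it by applying $\tau$ to the following identity.

> With the centered elements $g=(a-z)^{-1}/m(z)-1$ and $h=p/\alpha-1$,
> $$(pap-w)^{-1}p=m(z)\,\big(1+g+h+gh+hg+ghg+hgh+\cdots\big).\tag{3}$$

**Comparison with Earlier Proofs.** The cumulant and $S$-transform proofs rest on general theorems about products of free variables, which (3) does not use. Shlyakhtenko and Tao also start from the centered resolvent and finish with the definition of freeness. In between, they express $a$ through the nonlinear map $\Psi(E)=(1-E)^{-1}-1$ and prove an identity that carries $\Psi$ through the compression, comparing inverses in $\mathcal A$ and in $p\mathcal Ap$. They then expand the resulting element to see that it is centered. Our proof has no such middle stage. Sorting words by their first letter gives two linear relations, and one multiplication by $p$ turns them into (3).

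**Example (Reflections).** Let $a$ have eigenvalues $\pm1$ in equal proportion, and let $\alpha=\frac12$. Then $m(z)=z/(1-z^2)$ and $w=\frac12(z+z^{-1})$. Equation (2) gives $m_p(w)=2z/(1-z^2)=-1/\sqrt{w^2-1}$. The corner therefore has the arcsine law on $[-1,1]$.

### 3.2 Evolution of the Stieltjes Transform

Now let $m_0$ and $R_0$ be the transforms of a compactly supported probability measure, regarded as the spectrum of the observed block. By Theorem 1, enlarging the block by the factor $n/n_s=e^t$ corresponds to the $R$-transform $R_0(e^ts)$. Let $m(t,z)$ be the associated Stieltjes transform, defined for large $|z|$ by
$$z+\frac1{m}=R_0(-e^tm),\qquad m\to0\ \text{ as } z\to\infty.\tag{4}$$
We call $m$ *admissible* on an interval $J$ if, for every $t\in J$, it extends to the Stieltjes transform of a probability measure on the upper half-plane $\mathbb C^+$. The next two propositions are proved in Appendix B.

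**Proposition 1.** *For large $|z|$,*
$$\frac{\partial m}{\partial t}=-m+\frac1m\frac{\partial m}{\partial z}.\tag{5}$$
*If $m$ is admissible on $J$, then (5) holds on all of $J\times\mathbb C^+$.*

A rescaled form of (5) is equation (1.18) of Shlyakhtenko and Tao (2022). It can be solved for general analytic data.

**Proposition 2.** *Let $m_0$ be holomorphic and zero-free on an open set $\Omega\subset\mathbb C$, and put $Z(t,\zeta):=\zeta-(e^t-1)/m_0(\zeta)$. Every zero-free $C^1$ solution of (5) that is holomorphic in $z$ and has $m(0,\cdot)=m_0$ satisfies*
$$m(t,Z(t,\zeta))=e^{-t}m_0(\zeta)\tag{6}$$
*for as long as $(t,Z(t,\zeta))$ stays in its domain. Conversely, wherever $\partial_\zeta Z\ne0$, the map $Z(t,\cdot)$ has a local inverse $\phi(t,\cdot)$, and $e^{-t}m_0(\phi(t,z))$ solves (5). In particular, the initial-value problem has a unique solution near each point of $\{0\}\times\Omega$.*

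The condition $\partial_\zeta Z\neq0$ is also assumed in the proof of Ameli et al. Observe that (6) is just (2), with $\alpha=e^{-t}$, $\zeta=w$ and $m_0=m_p$. The formula evaluated by their algorithm is thus the trace of (3), and can be reached without the $R$-transform or the PDE.

The last statement concerns errors. As in the stability analysis of Ameli et al., $\|\cdot\|$ is the $L^2$ norm on a line $\Gamma_y=\mathbb R+iy$ with $y>0$. The proof is in Appendix C.

**Proposition 3.** *Let $m$ and $\tilde m$ be admissible on an interval $J$ with least element $0$, and put $\delta:=\tilde m-m$.*

*(i) There is $\nu>0$, depending on $m$, $\tilde m$ and $y$, such that $\|\delta(t)\|\le (n/n_s)^{\nu}\|\delta(0)\|$ for all $t=\log(n/n_s)\in J$.*

*(ii) Put $k:=\int_0^1(m+\theta\delta)^{-1}\,d\theta$. At any time at which $\|\partial_z\delta\|\le M\|\delta\|$,*
$$\frac{d}{dt}\|\delta\|^2\le\Big(-2+\sup_{\Gamma_y}\operatorname{Re}\partial_zk+2M\sup_{\Gamma_y}|\operatorname{Im}k|\Big)\|\delta\|^2,$$
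*and both suprema are finite.*

### 3.3 Heuristic Motivation

This subsection explains how to guess (3), and the proofs do not depend on it. If $1+g$ and $1+h$ are normalized resolvents of free elements $a$ and $b$, then the sum of all alternating words is a multiple of a resolvent of $a+b$ (Haagerup, 1997; Lehner, 2001).

Deleting rows and columns amounts to adding an infinite penalty on them, so take $b=L(1-p)$ and let $L\to\infty$. The resolvent of $a+b$ tends to that of the corner, while the normalized resolvent of $b$ tends to $p/\alpha$. This suggests the choice $1+h=p/\alpha$. Once the choice is made, neither the limit nor the addition formula is needed.

## 4 Conclusion

Free decompression follows from one operator identity. The resolvent of a free corner is a sum of alternating centered words, and its trace gives the characteristic formula (2). The scaling of the $R$-transform is a rearrangement of this formula, and the PDE is its derivative in $t$.

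**Limitations.** Freeness is a hypothesis here, as it is in the original theorem. A random permutation does not always produce it: a random principal block of a diagonal matrix has the same limiting law as the full matrix. Ameli et al. (2026) also note this restriction.

Proposition 3(i) is a weak statement, because $\nu$ depends on the perturbation. The original exponent does too, through the constant $M$, and we claim no uniform exponent. The restriction $y>0$ cannot be dropped. The Marchenko–Pastur laws with ratios $\frac12$ and $\frac14$ have bounded densities. At $t=\log2$ they have ratios $1$ and $\frac12$, and the difference of their densities is not in $L^2(\mathbb R)$.

## Appendix A: Proof of Theorem 1

Write $m=m(z)$, and define $g$ and $h$ by
$$1+g=\frac{(a-z)^{-1}}{m},\qquad 1+h=\frac p\alpha .$$
Then $h$ is centered, the coefficients of $g$ are centered polynomials in $a$, and $g=O(z^{-1})$. The last property ensures that the formal sums
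$$U=1+g+gh+ghg+\cdots,\qquad V=1+h+hg+hgh+\cdots,\qquad W=U+V-1$$
have finitely many terms of each degree. Every nonempty word in $W$ is alternating, so **freeness gives $\tau(W)=1$**.

Since $hU=V-1$ and $gV=U-1$, we have $W=(1+h)U=(1+g)V$. That is,
$$pU=\alpha W,\qquad V=m\,(a-z)W.$$
The first relation implies $pW=W$. Multiplying the second by $p$ therefore gives
$$m\,(pap-z)W=pV=p(1+W-U)=p+(1-\alpha)W.\tag{7}$$
By the definition of $w$, this says $(pap-w)\,mW=p$. As $w=\alpha z+O(1)$ with $\alpha\ne0$, the element $pap-w$ is inverted by its geometric series, and (3) follows. Applying $\tau$ gives $\alpha\,m_p(w)=m$, which is (2).

Finally, by (1) and (2),
$$R_p(-m/\alpha)=w+\frac\alpha m=z+\frac1m=R(-m).$$
Hence $R_p(s)=R(\alpha s)$. ∎

## Appendix B: Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Equation (4) reads $1/z=-m/(1-mR_0(-e^tm))$. By the implicit function theorem, it determines $m$ as an analytic function of $(t,1/z)$ near $1/z=0$. For fixed small $u\neq0$, it says that
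$$m\big(t,\;R_0(-u)-e^t/u\big)=e^{-t}u.$$
Differentiating in $t$ gives $\partial_tm-(e^t/u)\,\partial_zm=-e^{-t}u$. Since $e^{-t}u=m$, this is (5).

Suppose that $m$ is admissible on $J$. On $\mathbb C^+$ it has no zeros and satisfies $|m|\le1/\operatorname{Im}z$. By Vitali's theorem, continuity in $t$ for large $|z|$ extends to locally uniform continuity on $\mathbb C^+$. Integrate (5) between two times in $J$. Both sides of the resulting identity are holomorphic on $\mathbb C^+$ and agree for large $|z|$, so they agree everywhere. The integrand is continuous, so (5) holds on $J\times\mathbb C^+$. ∎

**Proof of Proposition 2.** This is the usual method of characteristics. Given a solution $m$, let $z(t)$ solve $\dot z=-1/m(t,z)$ with $z(0)=\zeta$. Along this curve (5) reads $\dot m=-m$. Hence $m=e^{-t}m_0(\zeta)$ and $\dot z=-e^t/m_0(\zeta)$. So $z(t)=Z(t,\zeta)$, which proves (6).

Conversely, if $\partial_\zeta Z\ne0$, the implicit function theorem provides $\phi$, and $m:=e^{-t}m_0(\phi)$ satisfies (6). Differentiating (6) in $t$ and using $\partial_tZ=-e^t/m_0(\zeta)=-1/m$ gives (5). Since $Z(0,\zeta)=\zeta$, this applies near $t=0$ with $\phi(0,z)=z$. Uniqueness there follows from (6). ∎

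## Appendix C: Stability Analysis

**Proof of Proposition 3.** Both $m$ and $\tilde m$ are $C^1$ on $J\times\mathbb C^+$. Near infinity they are analytic in $(t,1/z)$, with leading term $-1/z$. Thus $\delta$ and $\partial_t\delta$ are $O(|z|^{-2})$ and $\partial_z\delta$ is $O(|z|^{-3})$, locally uniformly in $t$. It follows that $E(t):=\|\delta(t)\|^2$ is $C^1$.

(i) If $E(0)=0$, the initial data agree and $\delta\equiv0$, so assume $E(0)>0$. For real $\lambda$ we have $\|(\lambda-z)^{-1}\|^2=\pi/y$, and Minkowski's inequality gives $E\le4\pi/y$. The quotient $(E(t)-E(0))/t$ is therefore bounded above on $J\setminus\{0\}$: near $0$ by differentiability, and elsewhere by the bound on $E$. Choose $\nu>0$ so that it is at most $2\nu E(0)$. Then
$$E(t)\le(1+2\nu t)E(0)\le e^{2\nu t}E(0).$$

(ii) We use the energy method of Ameli et al., but without linearizing. The segment from $m$ to $\tilde m$ lies in $\mathbb C^+$, so $k$ is holomorphic and $k\delta=\log\tilde m-\log m$. Subtracting the two copies of (5) gives the exact equation
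$$\partial_t\delta=-\delta+(k\delta)',$$
where the prime denotes $\partial_z$. The function $k+z$ is analytic at infinity, so $k'$ and $\operatorname{Im}k$ are bounded on $\Gamma_y$. Multiply by $2\bar\delta$, take real parts, and integrate the term $\operatorname{Re}k\;\partial_x|\delta|^2$ by parts. This yields
$$\frac{dE}{dt}=-2E+\int_{\Gamma_y}\operatorname{Re}k'\,|\delta|^2\,dx-2\int_{\Gamma_y}\operatorname{Im}k\,\operatorname{Im}(\bar\delta\,\delta')\,dx.$$
The Cauchy–Schwarz inequality and $\|\delta'\|\le M\|\delta\|$ finish the proof. ∎

Taking $k=1/m$ instead gives the linearized equation studied by Ameli et al. The same computation then gives their differential inequality, with its coefficient $3$ replaced by $1$.

## Appendix D: Extensions of Theorem 1

Neither extension is needed for the results above.

### D.1 Unbounded Operators

Let $\mathcal A$ be a von Neumann algebra with a faithful normal tracial state $\tau$. We use the standard fact that the closed, densely defined operators affiliated with $\mathcal A$ form a $*$-algebra containing $L^2(\mathcal A,\tau)$ (Nelson, 1974). The convergence criterion below comes from the additive case (Lehner, 2001; Belinschi et al., 2024, Section 3).

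**Proposition 4.** *Let $a$ be self-adjoint and affiliated with $\mathcal A$, and let $p\ne0$ be a projection that is free from the algebra of bounded Borel functions of $a$. Then (2) and (3) hold for every $z\in\mathbb C^+$ such that $w\in\mathbb C^+$, with (3) converging in $L^2$.*

*Proof.* The elements $g$ and $h$ are bounded and centered. If $xv$ is an alternating word with first letter $x$, freeness gives $\tau\big(v^*(x^*x-\tau(x^*x))v\big)=0$, so $\|xv\|_2=\|x\|_2\|v\|_2$. Hence $U$ and $V$ converge in $L^2$ when $\|g\|_2\|h\|_2<1$. Now
$$\|g\|_2^2=\frac{\operatorname{Im}m}{|m|^2\operatorname{Im}z}-1,\qquad\|h\|_2^2=\frac{1-\alpha}\alpha,$$
and therefore
$$1-\|g\|_2^2\|h\|_2^2=\frac{\operatorname{Im}w}{\alpha\operatorname{Im}z}>0.$$
The trace and left multiplication by $g$ or $h$ are continuous on $L^2$. So $\tau(W)=1$, and (7) holds in the algebra of affiliated operators. Since $pap$ is self-adjoint and $w\notin\mathbb R$, the operator $pap-w$ has a bounded inverse, and (3) and (2) follow. ∎

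As $z\to\infty$ nontangentially, $w/z\to\alpha$, so the condition $w\in\mathbb C^+$ holds for all large $z$ in any cone $|\operatorname{Re}z|<c\operatorname{Im}z$. These are the regions on which (1) defines $R$ for a general law. Thus $R_p(s)=R(\alpha s)$ holds with no assumption on moments.

### D.2 Tuples

Return to the setting of Section 2, and suppose that the algebra generated by $a_1,\dots,a_d$ is free from $p$. Let $x_1,\dots,x_d$ be noncommuting indeterminates that commute with $\mathcal A$. Put $X=\sum_ia_ix_i$ and $F(x)=\tau((1-X)^{-1})$. The generating series $C$ of the joint free cumulants is characterized by
$$F=1+C(x_1F,\dots,x_dF)$$
(Nica and Speicher, 2006, Lecture 16), which we take as its definition. Define $F_p$ and $C_p$ likewise for the compressions $pa_ip$.

**Proposition 5.** $C_p(s_1,\dots,s_d)=\alpha^{-1}C(\alpha s_1,\dots,\alpha s_d)$.

*Proof.* Take $1+g=(1-X)^{-1}F^{-1}$ in Appendix A. Again $g$ has centered coefficients and no constant term, so $\tau(W)=1$. The computation (7) becomes
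$$(1-pXp)W=F^{-1}\big(p+(1-\alpha)W\big).$$
The series $b:=1-(1-\alpha)F^{-1}$ has constant term $\alpha$, so it is invertible. Rearranging gives $bWF=(1-pXp\,b^{-1})^{-1}p$. Applying $\tau$ gives $bF=\alpha F_p(\xi)$, where $\xi_i:=x_ib^{-1}$. Thus $\xi_iF_p(\xi)=x_iF/\alpha$ and $F_p(\xi)-1=(F-1)/\alpha$, and so
$$C_p(x_1F/\alpha,\dots,x_dF/\alpha)=\alpha^{-1}C(x_1F,\dots,x_dF).$$
The substitution $x_i\mapsto x_iF/\alpha$ is invertible, which proves the claim. ∎
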